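# Counting the Lexicographic Iterations of Secure Multipath Routing in Uniform Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Lex-Control algorithm of Lee, Misra, and Rubenstein fixes the attack costs of a multipath session in decreasing order, and in simulation its first few iterations give most of the benefit. We ask how many iterations are needed, in the worst case, to fix every link whose attack cost is at least $1/K$. We answer this question for *uniform* networks, in which all security constants equal one and bandwidth is unconstrained. The number is bounded by a function of $K$ alone, regardless of network size. For one source, that function is $K^{\Theta(K)}$, whereas a variant that treats the components of the network in parallel needs $\Theta(K)$ rounds. For arbitrarily many sources, with each link charged for the source that it exposes most, the function grows like the Ackermann function. It equals 7 at $K=5$ and exceeds a tower of 65536 twos at $K=8$. Equivalently, the largest cost that the $i$th iteration can still face is $1/(\alpha(i)+O(1))$, where $\alpha$ is the inverse Ackermann function. A size-independent bound also holds with unequal security constants and with bandwidth constraints, provided that the number of link types is bounded and every link may carry at least $1/K$ of a session.**

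***Index Terms*— Resilience, multipath routing, lexicographic optimization, minimum cuts, Ackermann function.**

## I. Introduction

A session that spreads its data over many paths loses only a fraction of it when one link is attacked. Lee, Misra, and Rubenstein [13] call this fraction, weighted by the vulnerability of the link, the *attack cost*. Their Lex-Control algorithm minimizes the largest attack cost, then the second largest, and so on. Each *lexicographic iteration* computes one cost value and freezes the links that are forced to bear it.

The bound given in [13] is one iteration per link. The experiments there are much more favorable. After three or four iterations, the number of links with *severe* costs, meaning at least 25% of the worst one, has already dropped sharply. The authors therefore recommend stopping early.

This recommendation raises a question that, to our knowledge, has not been studied: *does a bounded number of iterations settle all the expensive links, however large the network is?* Counting links does not answer it. A network can have arbitrarily many links of cost at least $1/K$, and there is no evident reason for their costs to take few distinct values.

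We show that they do take few values when the network is uniform. For instance, no link of an optimal routing in such a network carries exactly 30% of a session. The only possible costs from $1/5$ upward are

$$1,\quad \tfrac12,\quad \tfrac13,\quad \tfrac14,\quad \tfrac29,\quad \tfrac5{24},\quad \tfrac15. \tag{1}$$

The list remains finite above every positive threshold, but its length depends on the session model:

- *One source*, the model of [13]: there are $K^{\Theta(K)}$ possible costs of at least $1/K$, and one network can exhibit all of them. Letting the components of the network proceed in parallel reduces the worst case to $\Theta(K)$ rounds.
- *Many sources*, our extension to a sink that serves several senders: the number of such costs is Ackermannian in $K$. We locate it in the Ackermann hierarchy to within an additive constant. The lower bound holds even when every route has two hops.

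Section II states the model. Sections III and IV treat many sources and one source, respectively. Section V applies the results to attack-resistant networks and routing trees. Sections VI and VII cover related work and practical issues, and Section VIII concludes. All proofs are in the Appendix.

## II. Problem Formulation

Table I lists the main notation.

**TABLE I. Major notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal N,\ \mathcal L,\ t$ | nodes, directed links, sink |
| $c_l,\ b_l$ | security constant and fraction bound of link $l$ |
| $x_l,\ a_l=c_lx_l$ | load and attack cost of link $l$ |
| $\delta(M)$ | links leaving the node set $M$ |
| $v_1>v_2>\cdots$ | levels, i.e., distinct positive optimal costs |
| $F(K),\ F_1(K)$ | most levels $\ge 1/K$ in a uniform network with any number of sources, and with one source |
| $A_d,\ \alpha$ | Ackermann hierarchy and its inverse |

### A. Lexicographic Optimization

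A network is a finite directed graph, with parallel links allowed, that has a sink $t$ and one or more sources. Link $l$ has a security constant $c_l\in(0,1]$ and a fraction bound $b_l\in(0,1]$. Each source routes its data to $t$ as a unit flow, placing at most $b_l$ on link $l$. The *load* $x_l$ is the largest proportion that any one source places on $l$. Thus, the attack cost $a_l=c_lx_l$ is the damage to the source that is hit hardest.

A *cut* is a set $\delta(M)$ where $M$ contains a source but not $t$. Write $x(C)=\sum_{l\in C}x_l$. By the max-flow min-cut theorem, a vector $\mathbf x$ supports a unit flow from each source within the bounds exactly when

$$0\le x_l\le b_l\ \text{ for all links } l,\qquad x(C)\ge 1\ \text{ for all cuts } C. \tag{2}$$

We call such a vector *feasible* and assume that one exists. A cut is *tight* if $x(C)=1$. The *optimal* vector $\mathbf x^*$ is the feasible vector whose non-increasing sequence of attack costs is lexicographically smallest. It is unique (Lemma 1). Its distinct positive costs $v_1>v_2>\cdots$ are the *levels* of the network.

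No coordinate of $\mathbf x^*$ can be lowered without losing feasibility. With one source, $\mathbf x^*$ is therefore an acyclic unit flow, and we recover Problem 5 of [13]. With several sources and all links reversed, (2) also describes a single network-coded multicast session [2].

A network is *uniform* if $c_l=b_l=1$ for all $l$. This is the setting of [13] when vulnerability estimates are unavailable and bandwidth is ample.

### B. Lexicographic Iterations

Initially no link is frozen. An iteration finds the least $v\ge0$ for which the following vector is feasible: frozen links keep their loads, and every other link $l$ receives $\min(b_l,v/c_l)$. If $v=0$, the algorithm stops. Otherwise, it freezes all links in the tight cuts of this vector. We call $v$ the *value* of the iteration.

For one source, this is Lex-Control, and $1/v$ is the maximum flow returned by its Bound-Control subroutine. In general, the values are decreasing levels, and in a uniform network the $i$th value is exactly $v_i$ (Lemma 2). Counting iterations thus amounts to counting levels.

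Throughout, $K\ge2$ is an integer. We use the hierarchy

$$A_1(m)=2m,\qquad A_{d+1}(m)=A_d^{(m)}(1),$$

where the superscript denotes iteration. Hence $A_2(m)=2^m$, and $A_3(m)$ is a tower of $m$ twos. The function $A_d(m)$ is increasing in $m$ and non-decreasing in $d$. It satisfies $A_d(1)=2$, $A_d(2)=4$, and $A_{d+1}(3)=A_d(4)$. We set $\alpha(i)=\min\{d: A_d(3)\ge i\}$.

## III. Sessions with Many Sources

### A. Description of the Levels

Every loaded link of a uniform network is a lightest link of some tight cut. Each level is consequently obtained by subtracting larger levels from 1 and dividing the remainder evenly. Let $\mathcal V$ be the smallest set of positive numbers that is closed under the following rule:

$$u_1,\dots,u_k\in\mathcal V,\quad qv+u_1+\cdots+u_k=1,\quad 0<v<u_j\ \text{for all } j\quad\Longrightarrow\quad v\in\mathcal V. \tag{3}$$

Here $k\ge0$ and $q\ge1$ are integers, and the $u_j$ may repeat. We call (3) a *derivation* of $v$ with $q+k$ *parts*.

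**Theorem 1** (Possible costs). *The levels that occur in uniform networks are exactly the elements of $\mathcal V$, and $F(K)=|\mathcal V\cap[1/K,1]|$. The elements of $\mathcal V\cap[1/5,1]$ are those in (1).*

For example, take two links from $s$ to $u$, one from $s$ to $w$, two from $u$ to $w$, one from $u$ to $t$, and three from $w$ to $t$. The first iteration freezes the links leaving $s$ at $1/3$. The second freezes the links entering $t$ at $1/4$. The third freezes the two middle links at $(1-\frac13-\frac14)/2=\frac5{24}$.

Our upper bound does not require uniformity.

**Theorem 2** (Size-independent bound). *Suppose that the pairs $(c_l,b_l)$ take at most $\kappa$ distinct values and that $b_l\ge1/K$ for all $l$. For any topology and any number of sources, fewer than $A_{K+3}(\max\{\kappa,K,5\}+2)$ levels are at least $1/K$.*

Its Ackermannian growth cannot be avoided, even for $\kappa=1$.

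**Theorem 3** (Ackermannian growth). *For every $K\ge8$,*

$$A_{K-3}(3)<F(K)<A_{K+5}(3).$$

*Consequently, the largest possible value of the $i$th iteration in a uniform network is $1/(\alpha(i)+O(1))$.*

### B. Discussion of the Bounds

Since $A_5(3)=A_3(65536)$, the number $F(8)$ exceeds a tower of 65536 twos, although $F(5)=7$.

The lower bound builds long arithmetic progressions inside $\mathcal V$. Averaging pairs of terms doubles the number of steps of a progression. One further part in a derivation lets a progression act as a loop counter, so that an operation can be repeated once per step. Each additional part therefore climbs one level of the hierarchy.

Some restriction on the link parameters is necessary. Connect arbitrarily many pairs of parallel links in series, and give both links of the $j$th pair a security constant $\gamma_j\in[1/2,1]$. If the $\gamma_j$ are distinct, each pair contributes its own level $\gamma_j/2\ge1/4$.

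One kind of heterogeneity, however, is free. If $b_l=1$ and $1/c_l$ is an integer for every $l$, replace each link $l$ by $1/c_l$ parallel uniform links. By Lemma 1, the levels do not change. The bounds $F(K)$ and $F_1(K)$ thus cover these networks as well.

## IV. Sessions with One Source

### A. Description of the Bound

With one source, the minimum cuts can be arranged in a chain, and this limits which earlier levels a new level can depend on.

**Theorem 4** (One source). *In a uniform network with one source, every level that is at least $1/K$ is a fraction with denominator at most $K^{3K}$. Hence $F_1(K)\le K^{6K}$. Conversely, for every integer $p\ge16$, some acyclic uniform network with one source has $v_1=1/(2p)$ and at least $\lfloor\sqrt p/2\rfloor^{p}$ levels greater than $v_1/2$.*

It follows that $F_1(K)=K^{\Theta(K)}$. Equivalently, the largest possible value of the $i$th iteration is $\Theta(\log\log i/\log i)$.

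In a uniform network with one source, $1/v_1$ is the number $\lambda$ of link-disjoint paths from the source to the sink. Taking $K=4\lambda$ shows that the worst-case number of iterations needed to freeze all severe links is $\lambda^{O(\lambda)}$. The second half of Theorem 4 matches this bound for even $\lambda$.

### B. Discussion of a Parallel Variant

Most of these iterations arise because unrelated regions of the network wait for one another. The centralized method of Georgiadis et al. [11] instead recurses on the subnetworks separated by minimum cuts. We consider the following parallel form of that recursion for a uniform network with one source.

Maintain a partition of the nodes into *pieces*, initially the single piece $\mathcal N$. Links between pieces are frozen. In one *round*, every piece does the following:

1. Given the frozen loads on its boundary, it routes the flow so as to minimize the largest load $h$ on its internal links. If $h=0$, the piece is finished.
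2. It splits into the strongly connected components of its residual graph for link capacity $h$, and freezes the links between these components.

**Theorem 5** (Parallel rounds). *In a uniform network with one source, this variant freezes every link of optimal load at least $1/K$ within $3K$ rounds. For $K=4p$ with $p\ge16$, some such network requires more than $K/4$ rounds.*

Thus, $12\lambda$ rounds settle all severe links.

## V. Application in Attack-Resistant Networks

In the attack-resistant networks of [13], data enter at access points and reach the sink through targets. We keep this layout, regard each access point as a source, and retain the link-attack model of Section II. The resulting networks already attain the worst case. So do networks in which every node sends to the sink.

**Theorem 6** (Realization). *Let $W\subseteq\mathcal V\cap[1/K,1]$ be a nonempty finite set, each of whose elements has a derivation from larger elements of $W$. Then the elements of $W$ are the first $|W|$ levels of*

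1. *a uniform network with $O(K^3|W|)$ links, in which every link leads from an access point to a target or from a target to the sink; and*
2. *a uniform network, possibly with cycles, in which every node except the sink is a source.*

No derivation uses 1 as one of the $u_j$. We may therefore apply part 1 with $K=8$ to the $i$ largest elements of $\mathcal V\setminus\{1\}$, for any $i<F(8)$. The resulting network has $O(i)$ links and worst-case cost $1/2$, and it needs $i$ iterations to freeze its severe links. With many sources, the bound of one iteration per link is thus tight up to a constant factor at every size that could be built, even if only severe links are to be settled.

Part 2 has an interpretation that does not involve taking a maximum over sources. By Edmonds' branching theorem [6], a nonnegative vector gives weight at least 1 to $\delta(M)$ for every nonempty $M\subseteq\mathcal N\setminus\{t\}$ exactly when it dominates a convex combination of spanning trees directed toward $t$. In part 2, the vector $\mathbf x^*$ therefore lists the link probabilities of a lexicographically optimal *random routing tree*. The number of values that these probabilities can take above $1/K$ is finite and Ackermannian.

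## VI. Related Work

Megiddo [15] studied flows that are lexicographically optimal on the links at the source, and Gallo et al. [10] compute them by parametric maximum flow. Optimization over all links is due to Georgiadis et al. [11], and [13] adds distributed operation and bandwidth constraints. Frank and Murota [9] treat integral flows. These works bound the computation in terms of the size of the network. We know of no earlier bound on the number of levels that depends only on a cost threshold.

Convergence to lexicographic optima has also been studied for Frank–Wolfe-type methods on polymatroids and tree packings [12], and for exponential-loss minimization [1]. Those analyses concern different procedures and do not count levels.

Several of our tools are standard. Lemma 1 is the covering analogue of the bottleneck condition for max-min fairness [3]. Related cut conditions characterize max-balanced flows [17]. The description of all minimum cuts by residual components is due to Picard and Queyranne [16].

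The proof of Theorem 2 is a quantitative argument in the style of Dickson's lemma [5], whose Ackermannian bounds were developed in [14], [8]. The lower bounds in that literature choose sequences of integer vectors freely, whereas ours must satisfy the exact equations (3). The closest phenomenon that we know is the rapidly increasing density of the fusible numbers [7] and their generalizations [4]. Those sets are generated by rules that increase with their inputs, and they have finite accumulation points. Rule (3) decreases with its inputs, and $\mathcal V$ accumulates only at zero.

## VII. Practical Issues

*Early stopping:* After $i$ iterations in a uniform network, followed by one more minimax computation, every frozen link has its optimal load. Every other link has load at most $v_{i+1}$, both in the current vector and in $\mathbf x^*$. Theorems 3 and 4 therefore bound the error of early stopping on each link. These are worst-case statements, and they do not contradict the good behavior on random topologies reported in [13].

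*Several sessions:* We charge a link for the worst-hit source. Our proofs do not apply if the losses of different sources are added. We also leave open the growth rate for a fixed number of sources greater than one.

*Bandwidth constraints:* With one source and nontrivial fraction bounds, we prove only the general bound of Theorem 2. We do not know whether it is close to tight in that case.

## VIII. Conclusions

In a uniform network, the number of lexicographic iterations needed to settle all attack costs of at least $1/K$ does not depend on the size of the network. In the worst case, it is $K^{\Theta(K)}$ for one source and Ackermannian in $K$ for arbitrarily many sources. For one source, processing the residual components in parallel brings the worst case down to $\Theta(K)$ rounds.

## References

[1] J. Abernethy, R. E. Schapire, and U. Syed. Lexicographic Optimization: Algorithms and Stability. arXiv:2405.01387, 2024.

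[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network Information Flow. *IEEE Transactions on Information Theory*, 46(4), 2000.

[3] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, 2nd edition, 1992.

[4] A. I. Bufetov, G. Nivasch, and F. Pakhomov. Generalized Fusible Numbers and Their Ordinals. arXiv:2205.11017, 2022.

[5] L. E. Dickson. Finiteness of the Odd Perfect and Primitive Abundant Numbers with $n$ Distinct Prime Factors. *American Journal of Mathematics*, 35(4), 1913.

[6] J. Edmonds. Edge-Disjoint Branchings. In *Combinatorial Algorithms*, Algorithmics Press, 1973.

[7] J. Erickson, G. Nivasch, and J. Xu. Fusible Numbers and Peano Arithmetic. *Logical Methods in Computer Science*, 18(3), 2022.

[8] D. Figueira, S. Figueira, S. Schmitz, and P. Schnoebelen. Ackermannian and Primitive-Recursive Bounds with Dickson's Lemma. In *Proc. of LICS*, 2011.

[9] A. Frank and K. Murota. Fair Integral Flows. arXiv:1907.02673, 2020.

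[10] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A Fast Parametric Maximum Flow Algorithm and Applications. *SIAM Journal on Computing*, 18(1), 1989.

[11] L. Georgiadis, P. Georgatsos, K. Floros, and S. Sartzetakis. Lexicographically Optimal Balanced Networks. *IEEE/ACM Transactions on Networking*, 10(6), 2002.

[12] E. Harb, K. Quanrud, and C. Chekuri. Convergence to Lexicographically Optimal Base in a (Contra)Polymatroid and Applications to Densest Subgraph and Tree Packing. arXiv:2305.02987, 2023.

[13] P. P. C. Lee, V. Misra, and D. Rubenstein. Distributed Algorithms for Secure Multipath Routing in Attack-Resistant Networks. *IEEE/ACM Transactions on Networking*, 15(6), 2007.

[14] K. McAloon. Petri Nets and Large Finite Sets. *Theoretical Computer Science*, 32, 1984.

[15] N. Megiddo. Optimal Flows in Networks with Multiple Sources and Sinks. *Mathematical Programming*, 7, 1974.

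[16] J.-C. Picard and M. Queyranne. On the Structure of All Minimum Cuts in a Network and Applications. *Mathematical Programming Study*, 13, 1980.

[17] U. G. Rothblum, H. Schneider, and M. H. Schneider. Characterizations of Max-Balanced Flows. *Discrete Applied Mathematics*, 39, 1992.

## Appendix: Proofs

### A. Levels and Iterations

A *bottleneck cut* for link $l$ is a tight cut that contains $l$ and in which every link $e$ satisfies $a_e\ge a_l$ or $x_e=b_e$. In a uniform network, this just says that $l$ is a lightest link of a tight cut.

**Lemma 1** (Optimality). *A feasible vector is optimal if and only if every link with positive load has a bottleneck cut. The optimal vector is unique.*

*Proof:* An optimum exists by compactness.

Necessity: Suppose that $x_l>0$ and $l$ has no bottleneck cut. Lower $x_l$ by $\varepsilon$, and raise $x_e$ by $\varepsilon$ for every $e$ with $a_e<a_l$ and $x_e<b_e$. Every tight cut containing $l$ contains a raised link, so the new vector is feasible for small $\varepsilon>0$. It has the same costs above $a_l$ and fewer costs equal to $a_l$. Hence $\mathbf x$ is not optimal.

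Sufficiency and uniqueness: Let $\mathbf x$ have the stated property, and let $\mathbf x'\ne\mathbf x$ be feasible. Let $v$ be the maximum of $\max(a_l,a'_l)$ over the links where the two vectors differ.

Suppose that $a_l=v>a'_l$ for some $l$, and let $C$ be its bottleneck cut. Since $x'(C)\ge1=x(C)$, some $e\in C$ has $x'_e>x_e$. Then $x_e<b_e$, so $a'_e>a_e\ge v$. This contradicts the choice of $v$. Thus, $\mathbf x'$ has the same costs above $v$ as $\mathbf x$ and more costs equal to $v$, so it is strictly worse. ∎

**Lemma 2** (Iterations). *Links are frozen at their optimal loads. The value of an iteration is the largest optimal cost among the unfrozen links, and if it is positive, all links with that cost become frozen. In a uniform network, the $i$th value is $v_i$.*

*Proof:* We use induction on the iterations. Let $\mathbf y(v)$ be the vector of Section II-B, and let $v'$ be the largest optimal cost of an unfrozen link. The vector $\mathbf y(v')$ dominates $\mathbf x^*$, so it is feasible. If $\mathbf y(v)$ were feasible for some $v<v'$, it would be lexicographically better than $\mathbf x^*$. The value is therefore $v'$.

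On a tight cut of $\mathbf y(v')$, the two vectors agree, because $\mathbf x^*\le\mathbf y(v')$ and $\mathbf x^*$ is feasible. They also agree on the bottleneck cut of any link with optimal cost $v'>0$, so that cut is tight and the link becomes frozen. In a uniform network, every newly frozen link has load $v'$, so no level is skipped. ∎

### B. The Size-Independent Bound

*Proof of Theorem 2:* Let $I$ be the number of levels that are at least $1/K$. For $i\le I$, fix a bottleneck cut $C_i$ of a link with cost $v_i$.

Give a link of $C_i$ the *index* $j$ if its cost is $v_j$ with $j\le i$, and the index 0 otherwise. Its load is $v_j/c_l$ in the first case and $b_l$ in the second. The load is thus determined by the index and the *type* $(c_l,b_l)$, and it is at least $1/K$. Hence $|C_i|\le K$.

Put $\tau_0=\max\{\kappa,K,5\}$ and $h_d=A_{d+2}^{(2)}$. We prove the following claim by induction on $d\ge0$.

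*Claim.* If $\tau\ge\tau_0$ is an integer with $h_d(\tau)\le I$, then some $C_i$ with $\tau<i\le h_d(\tau)$ has more than $d$ links of index greater than $\tau$.

- *Base case:* For $d=0$, take $i=\tau+1$.

- *Induction step:* Let $d\ge1$, $R=(\tau+1)^{2\tau}$, and $\sigma_j=h_{d-1}^{(j)}(\tau)$ for $0\le j\le R+1$. Since $\tau\ge5$, we have $2R+2+\tau\le2^{2^{2\tau}}\le A_3(\tau)$. Using $\tau\le A_{d+1}^{(\tau)}(1)$, we obtain
$$\sigma_{R+1}=A_{d+1}^{(2R+2)}(\tau)\le A_{d+2}(2R+2+\tau)\le h_d(\tau).$$
Suppose that the claim fails for $d$ and $\tau$. By the induction hypothesis, each of the $R+1$ intervals $(\sigma_{j-1},\sigma_j]$ contains an $i$ for which $C_i$ has at least $d$ links of index greater than $\sigma_{j-1}$. It then has exactly $d$ such links, which we call *new*, and all its other links have index at most $\tau$.

  Describe each of these cuts by the types of its new links and by the types and indices of its other links. There are at most $(\kappa(\tau+2)+1)^K\le R$ descriptions, so two of the cuts share one. Their other links carry equal total loads. Type by type, the new links of the later cut have larger indices and hence strictly smaller loads. The two cuts cannot both be tight, which is a contradiction.

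No cut $C_i$ has more than $K$ links. The claim for $d=K$ therefore gives $I<A_{K+2}^{(2)}(\tau_0)\le A_{K+3}(\tau_0+2)$. ∎

### C. Realization of the Levels

*Proof of Theorem 6:* Fix a derivation within $W$ for each element of $W$. It has at most $K$ parts. A *bundle of load $v$* consists of $K$ parallel links of load $v/K$ each. These links are no heavier than any element of $W$.

*Part 1.* For each $v\in W$, create $K$ targets labeled $v$, each with one link of load $v$ to $t$.

For each target $z$, let $qv+u_1+\cdots+u_k=1$ be the derivation of its label. Choose a set $T_z$ of distinct targets, consisting of $z$, another $q-1$ targets labeled $v$, and targets labeled $u_1,\dots,u_k$. Create an access point $s_z$, and join it to each target in $T_z$ by a bundle whose load is the label of that target.

Each access point can send a unit flow, so these loads are feasible. The cut $\delta(\{s_z\}\cup T_z)$ is a bottleneck cut for the link from $z$ to $t$. Removing one target from this node set yields a bottleneck cut for the links of the corresponding bundle. By Lemma 1, the loads are optimal. There are $K|W|$ access points, each with at most $K^2$ links.

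*Part 2.* Unfold the derivation of each element of $W$ into a rooted tree. A node labeled $v$, with derivation $qv+u_1+\cdots+u_k=1$, has children labeled $u_1,\dots,u_k$. Let $\pi(z)$ be the parent of $z$, where the parent of every root is $t$ and $\pi(t)=t$.

Give such a node $z$ exactly $q$ outgoing links of load $v$. One leads to $\pi(\pi(z))$, and the others lead to $\pi(z)$. Also join $z$ to its $j$th child by a bundle of load $u_j$.

Node $z$ can send a unit flow to $\{\pi(z),\pi(\pi(z))\}$. It sends $qv$ directly and $u_j$ through its $j$th child. For any nonempty set $M$ that avoids $t$, apply this to a node of least depth in $M$. This gives $x(\delta(M))\ge1$, so the loads are feasible.

The links leaving the subtree of $z$ are its $q$ links of load $v$ and one link of load $u_j$ from each child. They form a bottleneck cut for the $q$ links. Removing the subtree of one child yields a bottleneck cut for the bundle to that child. Lemma 1 again shows optimality. ∎

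*Proof of Theorem 1:* In a uniform network, a bottleneck cut of a link with load $v_i$ is a derivation of $v_i$ from larger levels. By induction, every level lies in $\mathcal V$.

Conversely, any finite subset of $\mathcal V\cap[1/K,1]$ extends to a set $W$ as in Theorem 6, and so it occurs among the levels of one network. Together with Theorem 2, this shows that $\mathcal V\cap[1/K,1]$ is finite and has $F(K)$ elements.

It remains to verify (1). A derivation with $n$ parts gives $v=1/n$ if $k=0$. If $k\ge1$, it gives $v<1/n$, and its largest part exceeds $1/n$. For $v\ge1/5$, it therefore suffices to consider $k\ge1$ and $n\le4$.

- The case $n=2$ would require a part greater than $1/2$, that is, the part 1. This is impossible. Hence the only elements above $1/3$ are $1$ and $1/2$.
- For $n=3$, the largest part is $1/2$, so $v\le1/4$. Hence the only elements above $1/4$ are $1$, $1/2$, and $1/3$. The two remaining parts are $(1/4,1/4)$ or $(1/3,1/6)$.
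- For $n=4$ and $v\ge1/5$, the largest part lies in $(1/4,2/5]$, so it is $1/3$. The other three parts sum to $2/3$, so $v\le2/9$, with equality if they are all equal. Otherwise, the largest of the three lies in $(2/9,4/15]$ and must be $1/4$. The last two parts sum to $5/12$, so $v\le5/24$, with equality if they are equal. If they are unequal, the larger exceeds $5/24$ and is therefore at least $2/9$. This would give $v\le7/36<1/5$. ∎

### D. The Ackermannian Lower Bound

Rule (3) remains valid when $v<u_j$ is weakened to $v\le u_j$, since equality already implies $v\in\mathcal V$.

Call $z>0$ an *$N$-center* if $1-Nz$ is a sum of zero or more elements of $\mathcal V$, none of them smaller than $z$. Every $N$-center belongs to $\mathcal V$. An *$m$-progression* is an arithmetic progression with $m\ge1$ steps, that is, with $m+1$ distinct terms.

**Lemma 3** (Amplification). *Let $d\ge1$, let $z$ be a $(d+3)$-center, and let $0<D<z$. If $\mathcal V\cap[z,z+D]$ contains an $m$-progression, then $\mathcal V\cap[z-D,z]$ contains an $A_d(m)$-progression. For $d\ge2$, it can be taken inside $[z-2D/(d+2),\,z]$.*

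*Proof:* Let $u_0<\cdots<u_m$ be the given progression. We use induction on $d$.

- *Base case:* Let $d=1$. For $0\le j,k\le m$, put $v=2z-(u_j+u_k)/2$. Then $v\in[z-D,z]$ and $2v+u_j+u_k=4z$. Since $z$ is a 4-center, $v\in\mathcal V$. These numbers form a $2m$-progression.

- *Induction step:* Let $d\ge2$, and put
$$z_j=z-\frac{u_j-z}{d+2},\qquad 0\le j\le m.$$
The $z_j$ decrease in equal steps of some length $g\le D/(d+2)$. They lie in $[z-D/(d+2),z]$, so each of them exceeds $g$. Moreover, $(d+2)z_j+u_j=(d+3)z$ and $z_j\le z\le u_j$. Hence every $z_j$ is a $(d+2)$-center.

  Start with the 1-progression $\{z_1,z_0\}\subseteq\mathcal V\cap[z_1,z_1+g]$. For $j=1,\dots,m$, apply the induction hypothesis at the center $z_j$, with $g$ in place of $D$. This turns a progression in $[z_j,z_j+g]$ into one in $[z_j-g,z_j]$. For $j<m$, the latter interval is $[z_{j+1},z_{j+1}+g]$, as the next application requires.

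  The final progression has $A_{d-1}^{(m)}(1)=A_d(m)$ steps. It lies in $[z_m-g,z_m]\subseteq[z-2D/(d+2),z]$. ∎

*Proof of Theorem 3:* The number $1/N$ is an $N$-center. For $N\ge5$, apply Lemma 3 with $z=1/N$, $d=N-3$, and $D=1/(N(N-1))$. Since $2(N+1)\le(N-1)^2$, we have

$$\frac{2D}{d+2}=\frac{2}{N(N-1)^2}\le\frac1N-\frac1{N+1}.$$

An $m$-progression in $\mathcal V\cap[\frac1N,\frac1{N-1}]$ thus yields an $A_{N-3}(m)$-progression in $\mathcal V\cap[\frac1{N+1},\frac1N]$.

Starting from $\{1/5,1/4\}$, we obtain a 2-progression in $[1/6,1/5]$ and then a 4-progression in $[1/7,1/6]$. Every later application starts with at least four steps. For $K\ge8$, the set $\mathcal V\cap[\frac1K,\frac1{K-1}]$ therefore contains a progression with $A_{K-4}(4)=A_{K-3}(3)$ steps. Theorem 1 now gives the lower bound.

For the upper bound, Theorem 2 gives, for $K\ge5$,

$$F(K)<A_{K+3}(K+2)\le A_{K+3}(A_{K+4}(3))=A_{K+4}(4)=A_{K+5}(3).$$

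Finally, by Lemma 2 and Theorems 1 and 6, the largest possible value of the $i$th iteration is the $i$th largest element $w_i$ of $\mathcal V$. The lower bound gives $1/w_i\le\max\{8,\alpha(i)+3\}$. The upper bound gives $\alpha(i)\le\max\{5,\lceil1/w_i\rceil\}+5$. ∎

### E. Upper Bounds for One Source

Let $\mathbf x=\mathbf x^*$ be the optimal acyclic unit flow from the source $s$. Add auxiliary nodes $s'$ and $t'$, together with links $(s',s)$ and $(t,t')$ of load 1.

For $h>0$, a node set that contains $s'$ but not $t'$ is *$h$-closed* if every link leaving it has load at least $h$ and every link entering it has load zero. The links leaving such a set have total load 1. By Lemma 1, every original link of load $h$ leaves an $h$-closed set.

**Lemma 4** (Splitting). *Let $P\subset Q$ be $h$-closed, where $h>0$ is the largest load of a link inside $Z=Q\setminus P$. The strongly connected components of the residual graph on $Z$ for capacity $h$ can be ordered as $Z_1,\dots,Z_k$ so that every set $M_j=P\cup Z_1\cup\cdots\cup Z_j$ is $h$-closed. All links inside a component have load less than $h$.*

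*Proof:* The residual graph has a forward arc for each internal link of load less than $h$, and a backward arc for each internal link of positive load. Order its components so that all arcs between them lead from later components to earlier ones. Then no residual arc leaves $M_j$. As $P$ and $Q$ are $h$-closed, so is $M_j$.

A link of load $h$ leaves an $h$-closed set, and no residual arc leaves that set. Its ends therefore lie in different components. ∎

*Remark:* Lemma 4 describes one round of the parallel variant. The minimax load of a piece is the largest load of $\mathbf x^*$ inside it, since otherwise $\mathbf x^*$ could be improved there. The residual components, and the loads between them, are determined by the minimum cuts and do not depend on which minimax flow is used [16].

Fix a link $l$ with $x_l\ge1/K$, and follow the piece that contains both of its ends. Initially $P=\{s'\}$ and $Q=\mathcal N\cup\{s'\}$. If $l$ lies inside $Z_j$ after a round, the next piece is given by $P'=M_{j-1}$ and $Q'=M_j$, where $M_0=P$. The values of $h$ strictly decrease and remain at least $1/K$ until $l$ is frozen.

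**Lemma 5** (Depth). *Link $l$ is frozen within $3K$ rounds.*

*Proof:* Define

$$\Phi=|\delta(P)|+|\delta(Q)|+K\,x\big(\delta(P)\cap\delta(Q)\big).$$

Both cuts have total load 1, and each of their links has load at least $1/K$. Hence $2\le\Phi\le3K$.

Consider a round, other than the first, that does not freeze $l$. All links of $\delta(P)\cup\delta(Q)$ have load strictly greater than the current $h$. Put $U=P'\setminus P$. In passing from $\delta(P)$ to $\delta(P')$,

- we remove the $n_1$ links from $P$ to $U$;
- we add the $n_2$ links from $U$ to $Z\setminus U$, each of load $h$; and
- we add the $n_3$ links from $U$ to the complement of $Q$, whose total load we denote by $w$.

The links of the third group join $\delta(P')\cap\delta(Q')$. The contribution of $U$ to the change in $\Phi$ is therefore $n_2+n_3-n_1+Kw$.

If no loaded link touches $U$, this contribution is zero. Otherwise $n_1\ge1$, because the flow is acyclic and no flow enters $P'$. Flow conservation then gives

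$$n_1h<n_2h+w.$$

If $n_3=0$, then $w=0$ and $n_2-n_1\ge1$. If $n_3\ge1$, then $n_1-n_2<w/h\le Kw$. In both cases, the contribution is at least 1.

The same argument, with directions reversed, applies to $Q\setminus Q'$. The links that it adds to the intersection of the two cuts start in $P$ and end in $Z$, so they differ from those counted above. No link leaves the intersection.

Some link of load $h$ inside $Z$ is frozen in this round, and it touches $U$ or $Q\setminus Q'$. Thus, $\Phi$ increases by at least 1. There are at most $3K-2$ such rounds, in addition to the first round and the round that freezes $l$. ∎

*Proof of the upper bounds in Theorems 4 and 5:* Lemma 5 is the upper bound of Theorem 5.

For Theorem 4, suppose that all loads in $\delta(P)\cup\delta(Q)$ are multiples of $1/\Lambda$. Initially this holds with $\Lambda=1$. In the next round, some $\delta(M_j)$ consists of $q$ internal links of load $h$, where $1\le q\le K$, together with links of $\delta(P)\cup\delta(Q)$. Its total load is 1, so $h$ is a multiple of $1/(q\Lambda)$. The same then holds for all loads in $\delta(P')\cup\delta(Q')$.

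When $l$ is frozen, its load is the current $h$. By Lemma 5, its denominator is at most $K^{3K}$. At most $K^{6K}$ numbers in $(0,1]$ have such a denominator. ∎

### F. Lower Bounds for One Source

Let $p\ge16$ and $R=\lfloor\sqrt p/2\rfloor$, so that $R\ge2$ and $4R^2\le p$. Put $p_j=p+2j$. For a word $(r_1,\dots,r_p)\in\{1,\dots,R\}^p$, define $e_0=1$ and

$$r_je_{j-1}+(p_j-r_j)e_j=p,\qquad 1\le j\le p. \tag{4}$$

**Lemma 6** (Encoding). *We have $1=e_0>e_1>\cdots>e_p>0$, and $e_p$ determines the word.*

*Proof:* Put

$$\mu_j=\frac{p}{p_j},\qquad \Delta_j=\mu_{j-1}-\mu_j,\qquad g_j=\mu_j-e_j,\qquad \rho_j(r)=\frac{r}{p_j-r}.$$

Then $g_0=0$, and (4) becomes

$$g_j=\rho_j(r_j)\,(\Delta_j-g_{j-1}). \tag{5}$$

We have $\rho_j(R)\le2R/p\le1/(2R)$ and $\Delta_j/\Delta_{j+1}=p_{j+1}/p_{j-1}\le2$. By induction, (5) gives $0\le g_j\le\Delta_{j+1}/R$. Hence $\mu_{j+1}<e_j\le\mu_j$, which proves the first assertion.

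These bounds and (5) also give

$$\rho_j(r_j-1)<\Big(1-\frac1R\Big)\rho_j(r_j)\le\frac{g_j}{\Delta_j}\le\rho_j(r_j).$$

Thus, $g_j$ determines $r_j$, and (5) then determines $g_{j-1}$. Working backward from $g_p$ recovers the word. ∎

*Proof of the lower bounds in Theorems 4 and 5:* For each word, we build an acyclic gadget with nodes $s,z_1,\dots,z_p,t$.

Node $s$ emits $2p$ links of load $1/(2p)$. Half of them are *reserved*. The other half form *batch* 0, which is also the initial *pool*.

For $j=1,\dots,p$, node $z_j$ receives one reserved link and all links of the pool except $r_j$ links of batch $j-1$. It emits batch $j$, which consists of $p_j-r_j$ links of load $(1+e_j)/(4p)$. The new pool consists of batch $j$ and the $r_j$ links that were held back. The final pool ends at $t$. Every batch has at least $p-R>R$ links, so the construction is well defined.

By (4), the pool after step $j$ has total load $(p_j+p)/(4p)$. Each step thus increases this total by $1/(2p)$, which is the load of one reserved link. The loads therefore form a unit flow.

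The cut $\delta(\{s,z_1,\dots,z_j\})$ is tight. By Lemma 6, the links of batch $j$ are lightest in it. The cut $\delta(\{s\})$ serves all links emitted by $s$. By Lemma 1, the flow is optimal.

Now connect the $R^p$ gadgets in series, identifying the sink of each with the source of the next. Every bottleneck cut remains one after all earlier gadgets are added to its source side. The combined flow is therefore optimal, and $v_1=1/(2p)$. By Lemma 6, the last batches have $R^p$ distinct loads, all greater than $1/(4p)$. This proves Theorem 4.

Finally, run the parallel variant on a single gadget. At least one link of batch $j$ ends at $z_{j+1}$, where $z_{p+1}=t$. Such a link gives residual arcs in both directions as long as $h$ exceeds its load. By induction, the nodes $z_j,\dots,z_p,t$ still form one piece after round $j$. Batch $p$, whose load exceeds $1/(4p)$, is therefore frozen only in round $p+1$. This proves Theorem 5. ∎
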